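\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,natbib,algorithm,algorithmic,enumerate}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\bmu}{\boldsymbol{\mu}}
\newcommand{\bc}{\boldsymbol{c}}
\newcommand{\be}{\boldsymbol{e}}
\newcommand{\bff}{\boldsymbol{f}}
\newcommand{\bw}{\boldsymbol{w}}
\newcommand{\bx}{\boldsymbol{x}}
\newcommand{\by}{\boldsymbol{y}}
\newcommand{\bth}{\boldsymbol{\theta}}
\newcommand{\bvt}{\boldsymbol{\vartheta}}
\newcommand{\bxi}{\boldsymbol{\xi}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\tN}{t^{\mathrm N}}
\DeclareMathOperator{\tr}{tr}

\title{Tight Convergence Rates for\\ Stochastic Low-Rank Kernel Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
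\maketitle

\begin{abstract}
Machart et al.\ learn a conical combination of $M$ rank-one kernels by Newton steps on random coordinates, and state a convergence theorem without a rate. We add two constant-time safeguards to their step and prove that relative accuracy $\epsilon$ is reached in $O(M(d+1/\epsilon)\log(2+\kappa))$ iterations, where $d$ is an effective dimension and $\kappa$ a condition number. Earlier bounds for random coordinate descent are polynomial in $\kappa$. A lower bound shows that our rate, logarithm included, is optimal among uniformly sampled coordinate methods that obey an Armijo condition. The rank of the iterates is bounded in expectation independently of $M$. Finally, the iterates converge linearly with no assumption on the Hessian, both for our method and for the original one.
\end{abstract}

\section{Introduction}

We want to know how many coordinate updates it takes to learn a low-rank kernel for regression. The model and the basic algorithm, Stochastic Coordinate Newton Descent (SCND), are those of \citet{machart}. Their Theorem~1 asserts that the objective decreases to its minimum, and that the iterates converge if the Hessian at a minimizer is positive definite. They leave open the rate of convergence and the number of kernels that are active during a run.

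The problem is a reformulation of the lasso \citep{bach} and is closely related to Bayesian optimal design \citep{sagnol}. The theory of random coordinate descent \citep{nesterov,rt,luxiao} therefore gives relative accuracy $\epsilon$ in $O(M\kappa/\epsilon)$ iterations, or $O(M\sqrt{\kappa/\epsilon})$ with acceleration \citep{fercoq}. Here $\kappa$ grows with the sample size and is inversely proportional to the regularization. Bounds that avoid such a factor have been sought for methods that inspect all the columns at each step. For basis pursuit, \citet{richtarik} obtains $O(1/\epsilon)$ rank-one updates, provided that a sequence generated by his algorithm stays bounded. \citet{ene} obtain $O(M^{1/3}\epsilon^{-2/3}\log(1/\epsilon)+\epsilon^{-2}\log M)$ weighted least-squares solves.

Our contribution has three parts. First, a guarded version of SCND, which still reads one random column per iteration, needs only $O(M(d+1/\epsilon)\log(2+\kappa))$ iterations and keeps few kernels active. It has no tuning parameter and uses neither $d$ nor $\epsilon$. Second, we prove a matching lower bound. Third, we remove the Hessian assumption and prove linear convergence, also for unmodified SCND. This needs a new argument, because the monotonicity asserted by \citet{machart} is false.

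Section~\ref{sec:model} recalls the model. Section~\ref{sec:solving} gives the algorithm and the convergence theorems. Section~\ref{sec:analysis} contains the lower bound, the computational cost and a comparison with other methods.

\section{The Model}
\label{sec:model}

\paragraph{Notation}
The data are $(\bx_i,y_i)_{i\le n}$ with $\by\neq0$, and $K$ is the Gram matrix of a positive kernel. We fix $M$ indices, say $\cS=\{1,\dots,M\}$, with $K_{mm}>0$. For $m\in\cS$, $\bc_m$ is the $m$th column of $K$ divided by $\sqrt{K_{mm}}$, and $\be_m$ is the $m$th basis vector of $\mathbb R^M$. The number of nonzero entries of $\bmu$ is $\|\bmu\|_0$.

\subsection{The Optimization Problem}

Given $\lambda,\nu>0$, the kernel weights solve
\begin{equation}\label{eq:F}
\min_{\bmu\ge0}\Big\{F(\bmu):=\by^\top\Big(I+\tfrac1\lambda\sum_m\mu_m\bc_m\bc_m^\top\Big)^{-1}\by+\nu\sum_m\mu_m\Big\}.
\end{equation}
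The function $F$ is convex and coercive on the orthant. We write $F^*>0$ for its minimum and $\Delta:=F-F^*$.

Replacing $\bc_m$ by $\bc_m/\sqrt{\lambda\nu}$ and $\bmu$ by $\nu\bmu$ preserves objective values and Newton steps. \emph{We therefore take $\lambda=\nu=1$} until Section~\ref{sec:cost}. At a point $\bmu\geq 0$ put
\[
A:=I+\sum_m\mu_m\bc_m\bc_m^\top,\quad \bth:=A^{-1}\by,\quad g_m:=\bc_m^\top\bth,\quad s_m:=\bc_m^\top A^{-1}\bc_m .
\]
Note that $\sum_m\mu_mg_m^2\le\bth^\top A\bth\le\|\by\|^2$. Expanding the last term below shows that, for every $\bvt\in\mathbb R^n$,
\begin{equation}\label{eq:dual}
F(\bmu)=2\by^\top\bvt-\|\bvt\|^2+\sum_m\mu_m\big(1-(\bc_m^\top\bvt)^2\big)+\|A\bvt-\by\|_{A^{-1}}^2 .
\end{equation}
Moreover $\by^\top A^{-1}\by$ is the minimum over $\bw$ of the ridge objective $\|\by-\sum w_m\bc_m\|^2+\sum w_m^2/\mu_m$. Minimizing over $\bmu$ first gives the known lasso form
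\begin{equation}\label{eq:lasso}
F^*=\min_{\bw}\Big\|\by-\sum_mw_m\bc_m\Big\|^2+2\|\bw\|_1 .
\end{equation}

\subsection{Condition Number and Effective Dimension}

Let $\cD:=\{\bmu\ge0:F(\bmu)\le F(0)=\|\by\|^2\}$ and
\[
\kappa:=\|\by\|^2\max_m\|\bc_m\|^2,\qquad L:=1+\ln(1+\kappa),\qquad d:=1+\max_{\bmu\in\cD}\tr(I-A^{-1}).
\]
Thus $d-1\le M$ is the largest number of degrees of freedom of a ridge estimator with weights in $\cD$.

\begin{proposition}\label{prop:bounds}
We have $d\le1+\kappa$. On $\cD$, we have $I\preceq A\preceq(1+\kappa)I$, $\Delta\le\kappa F^*$ and $\ln\det A\le dL$.
\end{proposition}
\begin{proof}
On $\cD$, $\|\bmu\|_1\le\|\by\|^2$, so $\tr(A-I)\le\kappa$. This bounds $d$ and $A$, and gives $F^*\ge\|\by\|^2/(1+\kappa)$, whence $\Delta\le\kappa F^*$. Each eigenvalue $a$ of $A$ satisfies $\ln a\le(1-1/a)(1+\ln a)\le(1-1/a)L$. Summing these inequalities gives the last claim.
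\end{proof}

\section{Solving the Problem}
\label{sec:solving}

\subsection{A Guarded Coordinate Newton Descent}

\begin{proposition}\label{prop:step}
Let $t\ge-\mu_m$ and $r:=1+ts_m$, and mark with $+$ the quantities at $\bmu+t\be_m$. Then $r>0$ and
\begin{gather}
F^+-F=t\Big(1-\frac{g_m^2}r\Big)=t(1-g_m^2)+\frac{g_m^2s_mt^2}{r},\label{eq:line}\\
\det A^+=r\det A,\qquad s_j^+=s_j-\frac tr(\bc_j^\top A^{-1}\bc_m)^2,\qquad s_m^+=\frac{s_m}r,\qquad g_m^+=\frac{g_m}r.\notag
\end{gather}
\end{proposition}
\begin{proof}
Both $A$ and $A^+=A+t\bc_m\bc_m^\top$ are positive definite. Apply Theorem~\ref{th:sm} in the Appendix.
\end{proof}

The partial derivative of $F$ is therefore $p_m:=1-g_m^2$, and the Newton step is
\[
\tN_m:=\frac{g_m^2-1}{2g_m^2s_m}\qquad(\tN_m:=-\infty\text{ if }g_m=0).
\]
SCND \citep[Algorithm~1]{machart} adds $\max\{\tN_m,-\mu_m\}$ to a random weight $\mu_m$. This can increase $F$, since the quadratic model need not bound $F$ from above when $t<0$. For instance, take $n=M=1$, $\bc_1=1$ and $\by=10$. At $\mu=19$ we have $\tN=-30$, so SCND moves to $\mu=0$ and $F$ rises from $24$ to $100$.

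We restrict the step in two ways, both governed by one number $\eta\in(0,1/4]$. A weight leaves zero only if its derivative is below $-\eta$, and a weight decreases by at most about a fraction $\eta$ of its value. With $\delta_m:=1/(M\|\bc_m\|^2)$, the \emph{guarded step} is
\begin{equation}\label{eq:guard}
t_m:=\begin{cases}0&\text{if }\mu_m=0\text{ and }g_m^2\le1+\eta,\\
\max\{\tN_m,\,-\mu_m,\,-\eta(\mu_m+\delta_m)\}&\text{otherwise.}\end{cases}
\end{equation}
The offset $\delta_m$ lets a weight return exactly to zero.

\begin{algorithm}[h]
\caption{Guarded Stochastic Coordinate Newton Descent}
\label{alg}
\begin{algorithmic}
\STATE \textbf{Input:} $\bmu^0\in\cD$, for example $\bmu^0=0$. Set $N:=16ML$.
\FOR{$k=0,1,2,\dots$}
\STATE Draw $m_k$ uniformly in $\cS$, independently of the past.
\STATE Compute $t_{m_k}$ by \eqref{eq:guard} at $\bmu^k$, with $\eta=\eta_k:=N/\max\{4N,k\}$.
\STATE Set $\bmu^{k+1}:=\bmu^k+t_{m_k}\be_{m_k}$.
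\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{theorem}[Convergence]\label{th:main}
On every instance of \eqref{eq:F}, Algorithm~\ref{alg} has the following properties.
\begin{enumerate}[(a)]
\item $F(\bmu^{k+1})\le F(\bmu^k)$ for all $k$, whatever coordinates are drawn.
\item For $k\ge2080\,MdL$,
\[
\E F(\bmu^k)\le\Big(1+\frac{5760\,ML}{k}\Big)F^*.
\]
\item For $k\ge64ML$, $\ \E\max_{j\le k}\|\bmu^j\|_0\le\|\bmu^0\|_0+5dk/M$.
\item Almost surely, $\bmu^k$ converges to a minimizer $\bmu^\infty$, and every weight with $p_m(\bmu^\infty)>0$ is zero from some iteration on. There are $C<\infty$ and $\rho<1$, depending on the instance and on $\bmu^0$, such that
\[
\E\big[\Delta(\bmu^k)+\|\bmu^k-\bmu^\infty\|\big]\le C\rho^k .
\]
\end{enumerate}
\end{theorem}

\begin{theorem}[Unmodified SCND]\label{th:scnd}
Statement (d) also holds for SCND with independent uniform coordinates, from any $\bmu^0\ge0$.
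\end{theorem}

Neither theorem requires the minimizer to be unique. We have not optimized the numerical constants.

\subsection{Descent, Rate and Rank}

Since $\sum_m\delta_m\bc_m\bc_m^\top$ has trace one, $\sum_m(\mu_m+\delta_m)\bc_m\bc_m^\top\preceq A$. Evaluating both sides at $A^{-1}\bc_j$ gives, for all $\bmu\ge0$ and all $j$,
\begin{equation}\label{eq:lev}
\sum_m(\mu_m+\delta_m)(\bc_j^\top A^{-1}\bc_m)^2\le s_j,\qquad\text{in particular}\quad(\mu_j+\delta_j)s_j\le1 .
\end{equation}
Call a step $t\ge-\mu_m$ \emph{safe} if it lies between $0$ and $\tN_m$ and $r=1+ts_m\ge3/4$. By \eqref{eq:lev}, guarded steps have $r\ge1-\eta$, so they are safe.

\begin{lemma}\label{lem:descent}
A safe step $t$ on coordinate $m$ decreases $F$ by at least $|t\,p_m|/3$.
\end{lemma}
\begin{proof}
We have $tp_m\le0$ and $g_m^2s_m|t|\le|p_m|/2$. The last term of \eqref{eq:line} is thus at most $|tp_m|/(2r)\le\frac23|tp_m|$.
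\end{proof}

This proves Theorem~\ref{th:main}(a). The decrease can be tiny when $s_m$ is large, which is how $\kappa$ enters the usual analysis. However, raising $\mu_m$ divides $s_m$ by a factor that depends only on $g_m$. We record this second kind of progress in a potential, and the cap on decreases prevents it from being undone quickly.

Fix a minimizer $\bmu^*$ and put $\pi_m:=\mu_m^*/F^*$, so that $\sum_m\pi_m\le1$. Define
\[
\Psi:=\sum_m\pi_m\ln\frac{\|\bc_m\|^2}{s_m},\qquad\Lambda:=\ln\det A,\qquad\Phi:=\frac1{32}\Big(\Psi+\frac\Lambda d\Big),\qquad W:=\Delta e^{-\Phi}.
\]
By Proposition~\ref{prop:bounds}, $0\le\Phi\le L/16$ on $\cD$.

These ingredients have precedents. The term $\Lambda$ is the potential of \citet{khachiyan}, and \citet{cohen} use it to count selected vectors. The term $\Psi$ imitates the relative entropy used for multiplicative updates \citep{kivinen}, with $1/s_m$ in place of $\mu_m$. Charging large derivatives to a second potential follows \citet{christiano}.

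\begin{lemma}\label{lem:pot}
Let $\bmu\in\cD$, and consider the $M$ possible guarded steps at $\bmu$. Put $u_m:=1-1/g_m^2$ if $t_m>0$, and $u_m:=0$ otherwise.
\begin{enumerate}[(i)]
\item A step $t_m\ge0$ raises $\Lambda$ by at least $\frac25u_m$ and $\Psi$ by at least $\frac25\pi_mu_m$.
\item A step $t_m<0$ raises neither $\Lambda$ nor $\Psi$. Summed over all such $m$, the losses are at most $\frac43\eta d$ for $\Lambda$ and $\frac43\eta$ for $\Psi$.
\end{enumerate}
\end{lemma}
\begin{proof}
We use Proposition~\ref{prop:step}. If $t_m\ge0$, then $r=1+u_m/2$ with $0\le u_m<1$, so $\ln r\ge u_m\ln\frac32\ge\frac25u_m$. The determinant is multiplied by $r$, $s_m$ is divided by $r$, and no $s_j$ increases. This gives (i).

If $t_m<0$, the determinant decreases and no $s_j$ decreases. Moreover $|t_m|/r\le\frac43\eta(\mu_m+\delta_m)$. The loss in $\Lambda$ is $\ln(1/r)\le|t_m|s_m/r$, and
\[
\sum_m(\mu_m+\delta_m)s_m\le\tr(I-A^{-1})+1\le d .
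\]
The rise of $\ln s_j$ is at most $|t_m|(\bc_j^\top A^{-1}\bc_m)^2/(rs_j)$. By \eqref{eq:lev}, these rises sum over $m$ to at most $\frac43\eta$. Multiplying by $\pi_j$ and summing over $j$ completes (ii).
\end{proof}

\begin{lemma}\label{lem:drift}
If $\bmu\in\cD$, $\eta\le1/(64d)$ and $\Delta(\bmu)\ge64\eta F^*$, then
\[
\frac1M\sum_mW(\bmu+t_m\be_m)\le\Big(1-\frac{\eta}{5M}\Big)W(\bmu).
\]
\end{lemma}
\begin{proof}
Let $D_m\in[0,\Delta]$ be the decrease of $F$ under the step $t_m$, and put
\[
\alpha_m:=\frac{u_m}{80}\Big(\pi_m+\frac1d\Big)\le\frac1{40}.
\]
By Lemma~\ref{lem:pot}, this step changes $\Phi$ by at least $\alpha_m-\beta_m$, where $\beta_m\ge0$ and $\sum_m\beta_m\le\eta/12$. We claim that
\begin{equation}\label{eq:claim}
\sum_m\Big(\frac{D_m}\Delta+\alpha_m\Big)\ge\frac{31}{96}\eta .
\end{equation}

\emph{Case 1: some $g_m^2>2$.} Then $u_m>1/2$, so $\alpha_m\ge1/(160d)\ge\frac25\eta$. All the terms of \eqref{eq:claim} are nonnegative, so the claim holds.

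\emph{Case 2: all $g_m^2\le2$.} If $p_m>0$, then $\mu_ms_m\le1$ gives $|\tN_m|\ge\mu_mp_m/2$, hence $|t_m|\ge\mu_m\min\{p_m/2,\eta\}$. Since $p_m^2/2\ge\eta p_m-\eta^2/2$, Lemma~\ref{lem:descent} gives
\[
D_m\ge\frac\eta3\,\mu_m\Big(p_m-\frac\eta2\Big).
\]
This also holds when $p_m\le0$, as the right side is then nonpositive.

Next, $-p_m\le2u_m+\eta$ for every $m$. Indeed $-p_m=g_m^2u_m$ if $t_m>0$, and $-p_m\le\eta$ otherwise. With $U:=\sum_m\pi_mu_m$, convexity yields
\[
\Delta\le\sum_mp_m(\mu_m-\mu_m^*)\le\sum_m\mu_mp_m+(2U+\eta)F^* .
\]
Using $\|\bmu\|_1\le F^*+\Delta$, $\eta\le1/64$ and $\eta F^*/\Delta\le1/64$, we obtain
\[
\sum_m\frac{D_m}{\Delta}\ge\frac\eta3\Big[1-\frac{(2U+\eta)F^*}{\Delta}-\frac\eta2\Big(1+\frac{F^*}\Delta\Big)\Big]\ge\frac{31}{96}\eta-\frac U{96}.
\]
Since $\sum_m\alpha_m\ge U/80$, the claim follows.

Finally,
\[
\frac{W(\bmu+t_m\be_m)}{W(\bmu)}\le\frac{1-D_m/\Delta}{1+\alpha_m}\,e^{\beta_m}\le1-\frac{40}{41}\Big(\frac{D_m}\Delta+\alpha_m\Big)+(e^{\beta_m}-1).
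\]
The sum over $m$ is at most $M-\frac{40}{41}\cdot\frac{31}{96}\eta+e^{\eta/12}-1\le M-\eta/5$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:main}(b)]
Let $R_k:=\E\Delta(\bmu^k)/F^*$, a nonincreasing sequence. Take an integer $\ell\ge64Nd$. For $k\ge\ell$ we have $\eta_k=N/k\le1/(64d)$. Put
\[
Z_k:=W(\bmu^k)\,\mathbf 1\{\Delta(\bmu^k)>64\eta_\ell F^*\}.
\]
By (a), the indicator is nonincreasing in $k$. Lemma~\ref{lem:drift} therefore gives $\E Z_{k+1}\le(1-\eta_k/(5M))\E Z_k$. Since $\sum_{k=\ell}^{2\ell-1}\eta_k\ge N\ln2$ and $0\le\Phi\le L/16$,
\begin{equation}\label{eq:rec}
R_{2\ell}\le\frac{64N}\ell+\exp\Big(\frac L{16}-\frac{16L\ln2}5\Big)R_\ell\le\frac{64N}\ell+\frac{R_\ell}{7(1+\kappa)^2}.
\end{equation}
The second inequality holds because the exponential is at most $e^{-2L}$.

Let $\ell_0:=\lceil64Nd\rceil\le65Nd$. At $\ell=\ell_0$, Proposition~\ref{prop:bounds} bounds the last term of \eqref{eq:rec} by $1/(7d)\le10N/\ell_0$. So $R_\ell\le180N/\ell$ for $\ell=2\ell_0$. As $64+180/7\le90$, \eqref{eq:rec} propagates this bound to every $\ell=2^j\ell_0$ with $j\ge1$. By monotonicity, $R_k\le360N/k=5760ML/k$ for all $k\ge2\ell_0$, and $2\ell_0\le2080MdL$.
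\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:main}(c)]
Let $X$ count the iterations $j<k$ at which a zero weight becomes positive, and let $\Lambda_j:=\Lambda(\bmu^j)$. At such an iteration $u_{m_j}>\eta_j/(1+\eta_j)\ge\frac45\eta_j$. By Lemma~\ref{lem:pot}(i),
\[
\frac8{25}X\le\sum_{j<k}\frac{(\Lambda_{j+1}-\Lambda_j)_+}{\eta_j}=\sum_{j<k}\frac{\Lambda_{j+1}-\Lambda_j}{\eta_j}+\sum_{j<k}\frac{(\Lambda_j-\Lambda_{j+1})_+}{\eta_j}.
\]
We have $0\le\Lambda_j\le dL$, and $1/\eta_j$ is nondecreasing. Summation by parts bounds the first sum on the right by $dL/\eta_k=dk/(16M)$. By Lemma~\ref{lem:pot}(ii), the second has expectation at most $4dk/(3M)$. Hence $\E X\le5dk/M$.
\end{proof}

\subsection{Linear Convergence without a Hessian Assumption}

We follow the error-bound approach of \citet{luotseng}. The additional work is to handle the vanishing cap $\eta_k$ and, for SCND, the lack of monotonicity.

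\begin{lemma}\label{lem:eb}
Let $\cB$ be a bounded subset of the orthant. There are $\omega\in(0,1]$, $\eta^\circ\in(0,1/4]$ and $C<\infty$ such that the following holds at every $\bmu\in\cB$.
\begin{enumerate}[(i)]
\item There is a coordinate $m$ whose guarded step decreases $F$ by at least $\omega\min\{\Delta,\eta\sqrt\Delta\}$ for every $\eta\le\eta^\circ$, and whose SCND step, if safe, decreases $F$ by at least $\omega\Delta$.
\item Every safe step has length at most $C\sqrt\Delta$.
\end{enumerate}
\end{lemma}
\begin{proof}
(i) Let $\bth^*$ and $p_m^*$ be the values of $\bth$ and $p_m$ at $\bmu^*$. Optimality means $p_m^*\ge0$ and $p_m^*\mu_m^*=0$. Applying \eqref{eq:dual} with $\bvt=\bth^*$ at $\bmu$ and at $\bmu^*$ gives
\begin{equation}\label{eq:gap}
\Delta(\bmu)=\sum_mp_m^*\mu_m+\|A(\bmu)\bth^*-\by\|^2_{A(\bmu)^{-1}} .
\end{equation}
The minimizers are therefore the nonnegative solutions of the linear equations $\sum_mp_m^*\mu_m=0$ and $A(\bmu)\bth^*=\by$. On $\cB$, both residuals are $O(\sqrt\Delta)$.

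For $J\subseteq\cS$, let $P_J$ be the polyhedron of minimizers supported in $J$. If $P_J$ is empty, then by coercivity $\Delta$ has a positive minimum over the vectors supported in $J$. Let $\Delta_1>0$ be a lower bound on these finitely many minima.

Let $\bmu\in\cB$. We may assume $\Delta>0$. Take $J=\operatorname{supp}\bmu$ if $\Delta<\Delta_1$, and $J=\cS$ otherwise. In both cases $P_J\neq\emptyset$. Theorem~\ref{th:hoffman} provides $\bar\bmu\in P_J$ with $\|\bmu-\bar\bmu\|\le H\sqrt\Delta$, where $H$ does not depend on $\bmu\in\cB$. By convexity, some $m$ has $p_m(\mu_m-\bar\mu_m)\ge\Delta/M$. Consequently
\[
|p_m|\ge\frac{\sqrt\Delta}{MH},\qquad\text{and}\qquad\mu_mp_m\ge\frac\Delta M\ \text{ if }p_m>0 .
\]
If $\mu_m=0$, then $p_m<0$ and $\bar\mu_m>0$. This forces $\Delta\ge\Delta_1$, so $p_m\le-\sqrt{\Delta_1}/(MH)$. Choosing $\eta^\circ<\sqrt{\Delta_1}/(MH)$ thus excludes the first line of \eqref{eq:guard}.

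The guarded step on $m$ then has length $|\tN_m|$ or, only if $p_m>0$, length $\mu_m$ or $\eta(\mu_m+\delta_m)$. The SCND step has one of the first two lengths. Since $|\tN_m|\ge|p_m|/(2\|\by\|^2\|\bc_m\|^4)$, Lemma~\ref{lem:descent} gives (i).

(ii) Lemma~\ref{lem:descent} gives $|tp_m|\le3\Delta$. If $|p_m|\ge1/2$, then $|t|\le6\Delta$. Otherwise $|p_m|\ge2g_m^2s_m|t|\ge s_m|t|$, so $t^2\le3\Delta/s_m$. Both $\Delta$ and $1/s_m$ are bounded on $\cB$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:main}(d)]
Apply Lemma~\ref{lem:eb} to $\cD$, and let $h_k:=\sqrt{\Delta(\bmu^k)}$. Call iteration $k$ \emph{good} if $m_k$ is the least coordinate satisfying Lemma~\ref{lem:eb}(i) at $\bmu^k$. Given the past this has probability $1/M$, so these events are independent. For large $k$ we have $1/k\le\eta_k\le\eta^\circ$, and a good iteration gives
\[
h_{k+1}\le h_k-\tfrac\omega2\min\{h_k,1/k\}.
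\]
Fix an integer $Q>8Mh_0/\omega$. For large $\ell$, consider the blocks $[2^i\ell,2^{i+1}\ell)$ with $0\le i\le Q$. By Chernoff's bound, outside an event of probability $(Q+1)e^{-\ell/(8M)}$, at least a fraction $1/(2M)$ of each block is good. Suppose this is so.

If $h_{2^Q\ell}>1/\ell$, each of the first $Q$ blocks lowers $h$ by at least $\omega/(8M)$, contradicting the choice of $Q$. Hence $h_k\le1/\ell$ on the last block, where consequently $\min\{h_k,1/k\}\ge2^{-Q-1}h_k$. That block gives $h_{2^{Q+1}\ell}\le e^{-\omega\ell/(8M)}$. Since $Q$ is fixed and $h_k$ is nonincreasing, $\E h_k$ and $\E h_k^2$ decay geometrically.

By Lemma~\ref{lem:eb}(ii), so does $\E\sum_{j\ge k}\|\bmu^{j+1}-\bmu^j\|$. This proves almost sure convergence to a minimizer, with the stated bound. By Markov's inequality and the Borel--Cantelli lemma, $h_k$ also decays geometrically almost surely.

By \eqref{eq:gap}, all minimizers have the same $\bth$, hence the same derivatives $p_m^*$. If $p_m^*>0$, then $\mu_m^k\le h_k^2/p_m^*$, while $\tN_m$ eventually stays below a negative constant and $\eta_k\delta_m$ is of order $1/k$. Every sufficiently late visit to $m$ therefore leaves $\mu_m=0$, and $m$ is visited infinitely often almost surely.
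\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:scnd}]
Let $T_m$ be the SCND map on coordinate $m$. It is continuous, because $\tN_m\to-\infty$ as $g_m\to0$, and it fixes every minimizer.

\emph{Boundedness.} A step either sets $\mu_m$ to zero or equals $\tN_m$. In the latter case $r=\frac32-\frac1{2g_m^2}\le|g_m|$ by the arithmetic--geometric mean inequality. Then $|g_m^+|\ge1$, and $\mu_m^+\le\mu_m^+(g_m^+)^2\le\|\by\|^2$. The box $\cB:=[0,\max\{\|\by\|^2,\|\bmu^0\|_\infty\}]^M$ is therefore invariant. We apply Lemma~\ref{lem:eb} to it.

\emph{An absorbing set.} The points of $\cB$ at which some SCND step has $r\le3/4$ form a compact set containing no minimizer. So for some $\epsilon_0>0$, all SCND steps are safe on $\cT:=\{\bmu\in\cB:\Delta<\epsilon_0\}$. By Lemma~\ref{lem:descent}, $\cT$ is invariant. By Lemma~\ref{lem:eb}(i), an iteration from $\cT$ multiplies $\Delta$ by at most $1-\omega/M$ in expectation.

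\emph{Reaching $\cT$.} The sequence $(T_m^j\bmu)_j$ converges to a minimizer of $F$ along coordinate $m$. Indeed, after one step either $\mu_m=0$ and $|g_m|<1$, which is such a minimizer, or $|g_m|\ge1$. In the second case later steps are nonnegative and keep $|g_m|\ge1$. The weight then increases to a fixed point, where $|g_m|=1$.

At any point of $\cB\setminus\cT$, Lemma~\ref{lem:eb}(i) shows that exact minimization along some coordinate gains at least $\omega\min\{\epsilon_0,\eta^\circ\sqrt{\epsilon_0}\}$. Finitely many SCND steps on that coordinate gain half as much. Repeating this, we find for each point of $\cB$ a finite word of coordinates that sends it into $\cT$. By continuity, the word works on a neighborhood of the point. By compactness, words of length at most some $\ell$ suffice. Hence
\[
\Pr(\bmu^k\notin\cT)\le(1-M^{-\ell})^{\lfloor k/\ell\rfloor}.
\]
For $j\ge2k$ we have $\E\Delta(\bmu^j)\le\Pr(\bmu^k\notin\cT)\max_{\cB}\Delta+\epsilon_0(1-\omega/M)^k$. So $\E\Delta(\bmu^k)$ and $\E\sqrt{\Delta(\bmu^k)}$ decay geometrically. Steps have length $O(\sqrt\Delta)$, in $\cT$ by Lemma~\ref{lem:eb}(ii) and outside $\cT$ by boundedness. The last two paragraphs of the preceding proof now apply.
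\end{proof}

\section{Analysis}
\label{sec:analysis}

\subsection{A Matching Lower Bound}

Let $\sigma\in(0,1)$. A \emph{$\sigma$-Armijo method} draws at each iteration a uniform coordinate $m$, independently of the past, and takes any step $t\ge-\mu_m$ such that
\begin{equation}\label{eq:armijo}
F(\bmu)-F(\bmu+t\be_m)\ge\sigma|t\,p_m| .
\end{equation}
The step may depend on all the data and on the whole history. Algorithm~\ref{alg} qualifies with $\sigma=1/3$. Projected coordinate gradient descent with Lipschitz step sizes qualifies with $\sigma=1/2$, and coordinate methods with Armijo backtracking qualify by definition.

\begin{theorem}[Lower bound]\label{th:lower}
For each $\sigma\in(0,1)$ there is $c_\sigma>0$ with the following property. Let $q\ge2$ and $M\ge2q$ be integers, $0<\epsilon\le1/8$, and $b\ge\max\{(8q^2)^4,(16/\sigma)^2\}$. There are an instance of \eqref{eq:F} with $M$ columns, $d\le2q+2$ and $\kappa\le6b^2$, and a point $\bmu^0\in\cD$, such that every $\sigma$-Armijo method started at $\bmu^0$ satisfies
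\[
\Pr\big(F(\bmu^k)\le(1+\epsilon)F^*\big)\le\tfrac12\qquad\text{for all }k\le c_\sigma M(q+1/\epsilon)\ln b .
\]
\end{theorem}

Together with Theorem~\ref{th:main}(b), this determines the worst-case complexity of $\sigma$-Armijo methods for fixed $\sigma\le1/3$. It is $\Theta(M(d+1/\epsilon)\log\kappa)$ once $\kappa$ exceeds a fixed power of $d$.

\begin{proof}
\emph{Reductions.} It suffices to give linearly independent vectors $\bc_m$ and a unit vector $\by$ in some Euclidean space, since only their inner products matter. Indeed, let $G$ be the Gram matrix of the $\bc_m$, and choose $\zeta>0$ with $G\succ\zeta^2I$. Take the linear kernel on $\mathbb R^M$. As inputs take $\zeta\be_1,\dots,\zeta\be_M$, followed by the rows of $(G-\zeta^2I)^{1/2}$. The first $M$ normalized kernel columns have Gram matrix $G$. As $n=2M>M$, a target with the required norm and inner products exists.

We use at most $2q$ columns, and pad with unit vectors orthogonal to each other and to everything else. These have $g_m=0$, so their weights stay zero. They add at most $\|\bmu\|_1\le1$ to $\tr(I-A^{-1})$ on $\cD$. Hence $d\le2q+2$.

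\emph{Pairs.} For $t>0$, \eqref{eq:line} turns \eqref{eq:armijo} into $g_m^2/r\ge1+\sigma|p_m|$. It follows that $g_m^2\ge r>1$, that $r\le1/\sigma$, and that $F$ decreases by at least $\sigma t(r-1)=\sigma s_mt^2$.

Call two columns a \emph{pair} if some unit vector $\bff$ has inner product $\pm b$ with them and is orthogonal to the other columns. Let $v$ be the sum of their weights and $z:=v+b^{-2}$. For either column, the Cauchy--Schwarz inequality gives $b^2\le s_m\,\bff^\top A\bff=s_mb^2z$. An increase $t$ of either weight therefore satisfies
\begin{equation}\label{eq:pair}
z^+\le rz\le z/\sigma,\qquad F-F^+\ge\sigma t^2/z .
\end{equation}

\emph{First instance.} Take orthonormal vectors $\bxi_0,\dots,\bxi_{q-1},\bff_1,\dots,\bff_q$. Put $\bxi_q:=0$, $a:=8q^2$, and
\[
\by:=\bxi_0,\qquad\bc_i^\pm:=a(\bxi_{i-1}-\bxi_i)\pm b\bff_i\quad(1\le i\le q),\qquad\bmu^0:=0 .
\]
Then $\kappa\le3b^2$. Let $v_i$ be the weight of pair $i$. Giving coefficient $1/(2a)$ to these $2q$ columns in \eqref{eq:lasso} shows $F^*\le2q/a=1/(4q)$. While $v_q=0$, \eqref{eq:dual} with $\bvt=\frac1q\sum_i\bxi_i$ shows $F\ge1/q$. So the method must activate pair $q$.

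Let $1\le i<q$, and suppose that all pairs after the $i$th have weight zero. Since $\bth=\by-\sum_m\mu_mg_m\bc_m$, the columns of the pairs after the $(i+1)$th have $g_m=0$. Those of pair $i+1$ have
\[
|g_m|=a\,|\bxi_i^\top\bth|=a^2\Big|\sum_{j\in\text{pair }i}\mu_jg_j\Big|\le a^2\sqrt{v_i},
\]
where we used $\sum_j\mu_jg_j^2\le1$. Thus no later pair can be activated unless $v_i>a^{-4}\ge1/b$.

Let $\tau_i$ be the first time at which $v_i>1/b$, and $\tau_0:=0$. Pair $i$ has weight zero up to time $\tau_{i-1}$. By \eqref{eq:pair}, it must be drawn at least $\ln b/\ln(1/\sigma)$ times during $[\tau_{i-1},\tau_i)$ for $\tau_i$ to be finite. Call the draws of pair $i$ in this interval \emph{useful}. Success requires at least
\[
S_1:=(q-1)\ln b/\ln(1/\sigma)
\]
useful draws.

\emph{Second instance.} Take orthonormal vectors $\bxi,\bxi',\bff$. Put $\gamma:=8\epsilon\le1$ and
\[
\by:=\bxi,\qquad\bc_0:=b\bxi,\qquad\bc^\pm:=(1+\gamma)b\bxi\pm b\bff+\sqrt\gamma\,\bxi' .
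\]
Then $\kappa\le6b^2$. Let $\bmu^0$ give weight $h:=(b-1)/b^2\le1/4$ to $\bc_0$ and zero to the rest. We have $F(\bmu^0)=2h+b^{-2}\le3h<1$.

Apply \eqref{eq:dual} with $\bvt=\bxi/b$, and \eqref{eq:lasso} with coefficient $h/(2+2\gamma)$ on each of $\bc^\pm$. This gives
\begin{equation}\label{eq:energy}
F(\bmu)\ge F(\bmu^0)-3\gamma v,\qquad F^*\le b^{-2}+\gamma h^2+\frac{2h}{1+\gamma}\le F(\bmu^0)-\tfrac34\gamma h .
\end{equation}
If $v\le h/8$, then $\Delta\ge3\epsilon h>\epsilon F^*$. Success thus requires $z>1/(8b)$.

Put $z_j:=b^{-2}(2/\sigma)^j$ and $J:=\lfloor\ln(b/8)/\ln(2/\sigma)\rfloor$, so that $z_J\le1/(8b)$. Fix $1\le j\le J$. By \eqref{eq:pair}, $z\le z_j/2$ at the first time that $z\ge z_{j-1}$. Suppose that the pair is increased $S$ times between then and the first time that $z\ge z_j$. These increases sum to at least $z_j/2$. By \eqref{eq:pair} and the Cauchy--Schwarz inequality, they lower $F$ by at least $\sigma z_j/(4S)$.

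At the end of this period $v\le z_j/\sigma$, so by \eqref{eq:energy} the total decrease since time $0$ is at most $3\gamma z_j/\sigma$. No step raises $F$, and therefore $S\ge\sigma^2/(96\epsilon)$. In this instance call every draw of the pair useful. The hypothesis on $b$ gives $J\ge\ln b/(2\ln(2/\sigma))$, so success requires at least
\[
S_2:=\sigma^2\ln b\big/\big(192\,\epsilon\ln(2/\sigma)\big)
\]
useful draws.

\emph{Conclusion.} In both instances, a draw is useful with conditional probability at most $2/M$. Choose the instance with the larger $S_i$. By Markov's inequality, success within $k\le M\max\{S_1,S_2\}/4$ iterations has probability at most $1/2$.
\end{proof}

\subsection{Running Time and Memory}
\label{sec:cost}

The safeguards add $O(1)$ operations once $g_m$, $s_m$ and $\|\bc_m\|$ are known, and one initial pass computes $\kappa$. The update formulas of \citet[Sections~3.2 and~4.2]{machart} apply to any change of a single weight. With $m_0$ active columns, an iteration costs $O(n(m_0+1))$ arithmetic operations and one column evaluation, and uses $O(n(m_0+1))$ memory.

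Start from $\bmu^0=0$. By Theorem~\ref{th:main}(b) and (c), expected relative accuracy $\epsilon$ is reached with $O(M(d+1/\epsilon)L)$ column evaluations and, in expectation,
\[
O\big(nMd\,(d+1/\epsilon)^2L^2\big)\text{ operations},\qquad O\big(nd\,(d+1/\epsilon)L\big)\text{ memory}.
\]

In the original scaling, $\kappa=\|\by\|^2\max_m\|\bc_m\|^2/(\lambda\nu)$. Since $\bc_m\bc_m^\top\preceq K$ and $\nu\|\bmu\|_1\le\|\by\|^2$ on $\cD$,
\[
d\le1+\tr\Big[K\big(K+\lambda\nu\|\by\|^{-2}I\big)^{-1}\Big].
\]
Consider a Gaussian kernel of fixed width on a fixed bounded subset of a Euclidean space. Truncating the Taylor series of the exponential of the inner product at degree $j$ splits $K$ into two positive semidefinite matrices. One has rank polynomial in $j$, and the other has trace $O(ne^{-j})$. Hence $d$ is polylogarithmic in $n\|\by\|^2/(\lambda\nu)$, whereas $\kappa$ is of the order of this quantity. Up to factors polylogarithmic in $\kappa$, the method then takes $M/\epsilon$ iterations, $nM/\epsilon^2$ operations and $n/\epsilon$ memory.

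\subsection{Comparison to Other Methods}

The bounds $O(M\kappa/\epsilon)$ and $O(M\sqrt{\kappa/\epsilon})$ quoted in the introduction come from applying \citet{luxiao} and \citet{fercoq} to \eqref{eq:lasso} from $\bw=0$. In the normalized scaling, the initial gap and the weighted squared distance $\sum_m\|\bc_m\|^2(w_m^*)^2$ are both at most $\kappa F^*$. Theorem~\ref{th:main} replaces these powers of $\kappa$ by a logarithm. We know of no earlier bound of this kind for \eqref{eq:F} or \eqref{eq:lasso} with uniformly sampled coordinate updates.

An iteration on \eqref{eq:lasso} costs only $O(n)$, so those bounds remain preferable on well-conditioned problems. For the Gaussian kernel above, our operation count is smaller than the accelerated one when $\kappa$ exceeds $\epsilon^{-3}$ by a polylogarithmic factor. Momentum methods and interior-point methods are outside the scope of Theorem~\ref{th:lower}, and we do not claim the best arithmetic complexity for the lasso in general.

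\section{Conclusion}

Two safeguards give stochastic low-rank kernel learning an iteration count that is logarithmic in the condition number and optimal among Armijo coordinate methods, together with a bound on the rank of the iterates. Linear convergence needs neither the safeguards nor a nondegenerate Hessian. The explicit bounds (b) and (c) are proved only for the guarded method. Whether unmodified SCND or exact coordinate minimization satisfies them remains open.

\appendix
\section{Classical Results Used}

\begin{theorem}[Sherman--Morrison formula and determinant lemma]\label{th:sm}
Let $A$ be symmetric and invertible, and let $r=1+t\bc^\top A^{-1}\bc$. Then $\det(A+t\bc\bc^\top)=r\det A$. If $r\ne0$, then $(A+t\bc\bc^\top)^{-1}=A^{-1}-\frac trA^{-1}\bc\bc^\top A^{-1}$.
\end{theorem}

\begin{theorem}[\citealp{hoffman}]\label{th:hoffman}
If $P=\{\bx:B\bx\le\boldsymbol b\}$ is nonempty, there is $H<\infty$ such that $\operatorname{dist}(\bx,P)\le H\|(B\bx-\boldsymbol b)_+\|$ for all $\bx$.
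\end{theorem}

\begin{thebibliography}{99}
\small
\bibitem[Bach et~al.(2012)]{bach} F.~Bach, R.~Jenatton, J.~Mairal and G.~Obozinski. Optimization with sparsity-inducing penalties. \emph{Found. Trends Mach. Learn.}, 4, 2012.
\bibitem[Christiano et~al.(2011)]{christiano} P.~Christiano, J.~Kelner, A.~Madry, D.~Spielman and S.-H. Teng. Electrical flows, Laplacian systems, and faster approximation of maximum flow in undirected graphs. \emph{STOC}, 2011.
\bibitem[Cohen et~al.(2016)]{cohen} M.~Cohen, C.~Musco and J.~Pachocki. Online row sampling. \emph{APPROX/RANDOM}, 2016.
\bibitem[Ene and Vladu(2019)]{ene} A.~Ene and A.~Vladu. Improved convergence for $\ell_\infty$ and $\ell_1$ regression via iteratively reweighted least squares. arXiv:1902.06391, 2019.
\bibitem[Fercoq and Richt\'arik(2015)]{fercoq} O.~Fercoq and P.~Richt\'arik. Accelerated, parallel, and proximal coordinate descent. \emph{SIAM J. Optim.}, 25, 2015.
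\bibitem[Hoffman(1952)]{hoffman} A.~Hoffman. On approximate solutions of systems of linear inequalities. \emph{J. Res. Nat. Bur. Standards}, 49, 1952.
\bibitem[Khachiyan(1996)]{khachiyan} L.~Khachiyan. Rounding of polytopes in the real number model of computation. \emph{Math. Oper. Res.}, 21, 1996.
\bibitem[Kivinen and Warmuth(1997)]{kivinen} J.~Kivinen and M.~Warmuth. Exponentiated gradient versus gradient descent for linear predictors. \emph{Inform. and Comput.}, 132, 1997.
\bibitem[Lu and Xiao(2015)]{luxiao} Z.~Lu and L.~Xiao. On the complexity analysis of randomized block-coordinate descent methods. \emph{Math. Program.}, 152, 2015.
\bibitem[Luo and Tseng(1993)]{luotseng} Z.-Q. Luo and P.~Tseng. Error bounds and convergence analysis of feasible descent methods: a general approach. \emph{Ann. Oper. Res.}, 46, 1993.
\bibitem[Machart et~al.(2011)]{machart} P.~Machart, T.~Peel, S.~Anthoine, L.~Ralaivola and H.~Glotin. Stochastic low-rank kernel learning for regression. \emph{ICML}, 2011. arXiv:1201.2416.
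\bibitem[Nesterov(2012)]{nesterov} Y.~Nesterov. Efficiency of coordinate descent methods on huge-scale optimization problems. \emph{SIAM J. Optim.}, 22, 2012.
\bibitem[Richt\'arik(2009)]{richtarik} P.~Richt\'arik. Simultaneously solving seven optimization problems in relative scale. \emph{Optimization Online}, 2009.
\bibitem[Richt\'arik and Tak\'a\v{c}(2014)]{rt} P.~Richt\'arik and M.~Tak\'a\v{c}. Iteration complexity of randomized block-coordinate descent methods for minimizing a composite function. \emph{Math. Program.}, 144, 2014.
\bibitem[Sagnol and Pauwels(2018)]{sagnol} G.~Sagnol and E.~Pauwels. An unexpected connection between Bayes $A$-optimal designs and the group lasso. arXiv:1809.01931, 2018.
\end{thebibliography}

\end{document}
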